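# Strong lottery tickets in smooth residual networks: a layer deletion approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong lottery ticket hypothesis asserts that a random network can be pruned, without training, into an approximation of any smaller network. When individual weights may be removed, overparameterization logarithmic in the accuracy suffices. When only whole neurons may be removed, shallow networks obey strong lower bounds, and the deep case has remained open. We show that smooth residual networks (ResNets) achieve polylogarithmic overparameterization under the coarser operation of deleting whole residual blocks. Our main theorem is deterministic and architecture-free: its nondegeneracy condition involves only a few derivatives of the blocks at one point. It holds for all targets simultaneously, at a width independent of the target's depth. A greedy forward pass finds the mask, and two output scalars are fitted. We verify the condition for Gaussian ResNets with tanh, GELU, SiLU or gated blocks. For bias-free Gaussian blocks we also remove the two scalars. For Hölder targets, the resulting depth is optimal up to logarithmic factors.

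## 1 Introduction

Large random neural networks often contain subnetworks that perform well without training (Ramanujan et al., 2020). Malach et al. (2020) proved that a polynomially larger ReLU network can be pruned into an $\varepsilon$-approximation of any given target. Pensia et al. (2020) and Orseau et al. (2020) made the dependence on $1/\varepsilon$ logarithmic, and Burkholz (2022a,b) treated general activation functions and residual architectures. All these constructions remove individual weights, which rarely makes a network faster.

Less is known when larger units are removed. Malach et al. (2020) showed that neuron pruning in a shallow network is equivalent to a random feature model, which cannot efficiently approximate even one neuron (Yehudai and Shamir, 2019). Ferré et al. (2026) proved that a shallow bias-free ReLU network needs $\Omega(1/\varepsilon)$ neurons for this task in high dimension. They describe the power of neuron pruning as largely open, and suggest that it is not a viable mechanism in deep networks. The closest positive result is by da Cunha et al. (2023). It concerns ReLU networks, removes blocks of weights inside the surviving filters, and uses a width that is a high power of the target's width. This leaves the following question. *Can the removal of whole neurons, or even whole layers, from a deep random network reach accuracy $\varepsilon$ at a size polynomial in the target's size and in $\log(1/\varepsilon)$?*

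For smooth activations there is a specific obstacle. Each block offers one binary choice, while each block that is kept distorts the computed function in infinitely many directions. Peluchetti and Favaro (2021) showed that, in the diffusion limit of ResNets with small weights, the outer activation acts only through two derivatives at the origin, and that the Jacobian is an invertible matrix process. We use deterministic versions of their Taylor expansion and of their factorization through the inverse Jacobian. They reduce the choice of a mask to a finite-dimensional control problem.

### 1.1 Our contributions

We answer the question affirmatively for smooth ResNets. A ReLU target with $n$ neurons and width $w$ is obtained from a Gaussian ResNet of width $2w+8$ and depth
$$\widetilde O\big(\mathrm{poly}(w)\,n\log^2(nR/\varepsilon)\big),$$
where $R$ bounds the target's weights, pre-activations and Lipschitz constants. Here the blocks have hidden width polynomial in $w$, and $\widetilde O$ hides powers of the logarithm of the depth. Every $\beta$-Hölder function of $d$ variables is obtained at width $d+10$ and depth $\varepsilon^{-d/\beta}\,\mathrm{polylog}(1/\varepsilon)$, against a lower bound of order $\varepsilon^{-d/\beta}$.

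The input is scaled by a power of $\varepsilon$. Burkholz (2022a) likewise uses an accuracy-dependent scale for smooth activations. For analytic blocks and fixed $d$, we show how to avoid it.

The proof steers the Jacobian only coarsely. Precision comes from making the Jacobian very anisotropic, so that a single monomial of the nonlinear remainder survives. Several ingredients have precedents:

- Registers, and squares obtained from curvature, appear in Kidger and Lyons (2020).
- The greedy rule is of the type used in herding (Welling, 2009).
- Rescaling yields precision from coarse controls in Brockett and Liberzon (2000).
- Anisotropic dilations isolate leading terms of vector fields in Rothschild and Stein (1976).

### 1.2 Organization of the paper

Section 2 introduces the networks and the targets. Section 3 contains the deterministic results, and Section 4 specializes them to Gaussian weights. Section 5 discusses limitations. All proofs are in Appendix A.

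## 2 Preliminaries on register programs, and notation

Let $F_1,\dots,F_L:\mathbb R^D\to\mathbb R^D$ be residual blocks, with $D\ge d+2$. Fix a residual scale $\alpha>0$ and an input scale $\tau>0$. For a mask $S\subseteq\{1,\dots,L\}$ and an input $z\in[-1,1]^d$, set
$$x_0=\tau(z,1,0,\dots,0),\qquad x_l=x_{l-1}+\alpha\,\mathbb 1_{l\in S}\,F_l(x_{l-1}),\qquad f_S(z)=\frac{(x_L)_1}{\tau}.\tag{1}$$
Deleting a block amounts to deleting all its hidden neurons, so (1) is a special case of neuron pruning.

We describe targets by programs that tolerate small errors. Fix an integer $q\ge2$. A *program of length $N\ge1$* is a sequence of maps
$$\Phi_j(s)=B_js+v_j\langle a_j,s\rangle^q,\qquad s\in\mathbb R^{D-1},\quad j=1,\dots,N.$$
An *$\eta$-run* on input $z$ is a sequence $s^0,\dots,s^N$ such that
$$|s^0-(z,1,0,\dots,0)|\le\eta,\qquad |s^j-\Phi_j(s^{j-1})|\le\eta .$$
For $0<\eta\le\varepsilon\le1/2$, let $\mathcal P(N,\varepsilon,\eta)$ be the set of functions $f:[-1,1]^d\to\mathbb R$ that admit a program of length at most $N$ with two properties:

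1. $\|B_j\|,|a_j|,|v_j|\le1/\eta$ for all $j$.
2. Every $\eta$-run on every input satisfies $|s^j|\le1/\eta$ for all $j$, and ends with its first register within $\varepsilon$ of $f(z)$.

Decreasing $\eta$ enlarges this set. The next proposition shows that it contains the usual targets.

Let $\mathcal R(n,w,R)$, with $w\ge d$ and $R\ge2$, be the class of scalar feedforward ReLU networks with $n$ hidden neurons and width at most $w$ for which $R$ bounds the weights, the biases and the pre-activations in absolute value. We also require $R$ to bound the sup-norm Lipschitz constant from each layer to every later pre-activation and to the output. Let $\mathcal H^\beta$ be the unit ball of the Hölder space $C^\beta([-1,1]^d)$.

**Proposition 1.**

(i) *If $D\ge2w+8$, then $\mathcal R(n,w,R)\subseteq\mathcal P(N,\varepsilon,\eta)$ with $N\le Cn\log(nR/\varepsilon)$ and $\eta=(\varepsilon/(nwR))^C$, where $C=C(q)$.*

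(ii) *If $D\ge d+10$, then $\mathcal H^\beta\subseteq\mathcal P(N,\varepsilon,\eta)$ with $N\le C\varepsilon^{-d/\beta}\log(1/\varepsilon)$ and $\eta=\varepsilon^C$, where $C=C(q,d,\beta)$.*

Throughout, $|\cdot|$ is the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|$ is the operator norm. The standard basis is $e_1,\dots,e_D$, and $\nabla^kF$ is the $k$-th derivative of $F$ as a multilinear map. Constants $C,c>0$ may change between occurrences.

## 3 Layer deletion in general ResNets

Fix $K\ge\max\{D,100\}$ and an integer $m\ge1$. Split the blocks into consecutive *windows* of $m$ blocks, discarding any remainder.

**Assumption 1 (local regularity).** *On $\{|x|\le1/K\}$ each $F_l$ is $C^{q+1}$, with $\|\nabla^kF_l\|\le K$ for $0\le k\le q+1$. Moreover, one of the following holds:*

(a) *$q=2$. In this case set $\mathcal Z=\mathbb R^D$.*

(b) *$F_l(0)=0$ and $\nabla^kF_l(0)=0$ for all $l$ and all $2\le k<q$. In this case set $\mathcal Z=\{0\}$.*

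From each block we record its value, its Jacobian and one higher Taylor coefficient at the origin:
$$Y_l=\Big(F_l(0),\ \nabla F_l(0),\ \tfrac1{q!}\,\partial_1^q(F_l)_D(0)\Big)\in\mathcal E:=\mathcal Z\times\mathbb R^{D\times D}\times\mathbb R .$$

**Assumption 2 (spanning windows).** *For all $l$, $|Y_l|\le K$. For every unit vector $e\in\mathcal E$, every window contains a block with $\langle Y_l,e\rangle\ge1/K$.*

### 3.1 Small input scale

The next theorem is our main result. It involves no randomness, and one sequence of blocks serves all targets.

**Theorem 2.** *Under Assumptions 1 and 2, there is $C=C(q)$ such that the following holds. If*
$$\alpha\le K^{-7},\qquad\tau\le(\eta/K)^C,\qquad L\alpha\ge mK^CN\log(1/\tau),$$
*then for every $f\in\mathcal P(N,\varepsilon,\eta)$ there are a mask $S$ and scalars $\lambda_0,\lambda_1$ with*
$$\|\lambda_1f_S+\lambda_0-f\|_\infty\le2\varepsilon .$$
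*In case (b), $\lambda_0=0$ and $|\lambda_1-1|\le12\alpha K^3$.*

*Given the program, the mask is found in one forward pass. Each window costs $m$ inner products in $\mathcal E$, one evaluation of a block and its derivatives, and $O(1)$ standard operations on $D\times D$ matrices.*

**Remark.** A single spanning window may be repeated periodically. Then $K$, $m$ and $\alpha$ do not depend on $L$, and for $D\ge d+10$ every fixed polynomial is approximated at depth $O(\log(1/\varepsilon))$. This order is necessary already for the family $z_1+\lambda z_2$, $\lambda\in[0,1]$. Indeed, a mask determines the ratio of the increments of $f_S$ along the two axes, and hence determines $\lambda$ up to $O(\varepsilon)$. Cai (2024) proved density of compositions from a suitably designed finite set of maps. Theorem 2 bounds the length of such compositions for every spanning set.

### 3.2 Fixed input scale

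For analytic blocks, the network can shrink the input itself and then undo the resulting distortion.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $q=2$ and $D\ge2d+5$. Suppose that each $F_l$ extends holomorphically to the complex ball of radius $1/K$, with $\|\nabla^2F_l\|\le K$ there. Let $\alpha\le K^{-7}$, and let the input scale be $K^{-7}$. There is $C=C(d)$ such that, if*
$$L\alpha\ge mK^C\big(N+\log^{d+2}(1/\eta)\big)\log(1/\eta),$$
*then every $f\in\mathcal P(N,\varepsilon,\eta)$ satisfies $\|\lambda_1f_S+\lambda_0-f\|_\infty\le2\varepsilon$ for some $S,\lambda_0,\lambda_1$.*

## 4 Layer deletion in Gaussian ResNets

Now let the blocks be i.i.d., with any hidden width $M\ge1$. All parameters are independent centered Gaussians. The entries of $V\in\mathbb R^{D\times M}$ have variance $1/M$, those of $W,W'\in\mathbb R^{M\times D}$ have variance $1/D$, and those of $b,b'\in\mathbb R^M$ have variance $1$.

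**Assumption 3 (blocks with biases).** *The blocks are $V\sigma(Wx+b)$ or $V\big(\sigma(Wx+b)\odot(W'x+b')\big)$. The activation $\sigma$ is $C^3$ and not affine, and its derivatives of order at most three grow at most polynomially. Set $q=2$.*

**Assumption 4 (bias-free blocks).** *The blocks are $V\sigma(Wx)$, where $\sigma$ is $C^{q+1}$, $\sigma(0)=0$ and $\sigma'(0)\ne0$. The integer $q$ is the first order $q\ge2$ with $\sigma^{(q)}(0)\ne0$.*

Both assumptions cover tanh, GELU and SiLU.

**Proposition 4.** *Under Assumption 3 or 4, let $\delta\in(0,1/2)$ and set*
$$K=\big(DM\log(2L/\delta)\big)^{C},\qquad m=\lceil K^5\rceil,$$
*with $C=C(\sigma)$ large enough. Then Assumptions 1 and 2 hold with probability at least $1-\delta$.*

We keep this $K$ for the rest of the section. Without biases, the output scalars can be removed, so that the mask is the only object that depends on the target.

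**Theorem 5.** *Under Assumption 4, there is $C=C(\sigma)$ such that the following holds. Suppose that*
$$\alpha\le K^{-C},\qquad\tau\le(\eta\delta/K)^C,\qquad L\alpha\ge K^C\big(N+\log(1/\tau)\big)\log(1/\tau).$$
*Then, with probability at least $1-2\delta$, every $f\in\mathcal P(N,\varepsilon,\eta)$ with $\|f\|_\infty\le1$ has a mask $S$ with $\|f_S-f\|_\infty\le2\varepsilon$.*

The next two corollaries specialize these results to the classes of Proposition 1.

**Corollary 6 (network targets).** *Under Assumption 4, let $D\ge2w+8$. There is $C=C(\sigma)$ such that, if*
$$\alpha\le K^{-C},\qquad\tau=\Big(\frac{\varepsilon\delta}{nRK}\Big)^C,\qquad L\alpha\ge K^Cn\log^2\frac{nRK}{\varepsilon\delta},$$
*then with probability at least $1-2\delta$ every $f\in\mathcal R(n,w,R)$ with $\|f\|_\infty\le1$ is within $2\varepsilon$ of some $f_S$. Under Assumption 3, the same holds with $\lambda_1f_S+\lambda_0$ in place of $f_S$.*

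The choice $\alpha=K^{-C}$ gives the depth stated in Section 1.1. The diffusion scaling $\alpha=L^{-1/2}$ gives its square, which is still polylogarithmic in $1/\varepsilon$.

**Corollary 7 (Hölder targets).** *Fix $d,\beta,M,\delta$ and $D\ge d+10$, and let $\varepsilon$ be small. For suitable $\alpha$ and $\tau$, the conclusions of Corollary 6 hold for $\mathcal H^\beta$ at depth $L=\varepsilon^{-d/\beta}\log^{O(1)}(1/\varepsilon)$. Conversely, for arbitrary blocks, if every $f\in\mathcal H^\beta$ is within $\varepsilon$ of some $\lambda_1f_S+\lambda_0$, then $L\ge c\,\varepsilon^{-d/\beta}$.*

## 5 Discussion

The limitations of neuron pruning in shallow networks do not extend to deep smooth ResNets. One binary choice per block suffices for polylogarithmic overparameterization, and the width reflects the memory used by the target rather than its size.

Our results have four limitations. Blocks that are piecewise linear violate Assumption 2, although ReLU networks are allowed as targets. With a fixed input scale, the exponent of the logarithm grows with $d$. For blocks with biases, two output scalars remain. Finally, we have not optimized the powers of $K$, and we do not know whether the factor $\log^2(1/\varepsilon)$ in Corollary 6 can be reduced to $\log(1/\varepsilon)$.

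## Appendix A. Proofs

### A.1 Programs

**Proof of Proposition 1.** The polynomials $(t+i)^q$, $0\le i\le q$, span all polynomials of degree at most $q$. Also $4xy=(x+y)^2-(x-y)^2$. Using the register that holds $1$, we can therefore write a product into a free register in $O(1)$ steps. A linear map takes one step. A subroutine of $k$ such operations on bounded values amplifies errors by at most $C^k$, and an idle register drifts by at most $N\eta$.

(i) For $|t|\le1$, consider the Newton–Schulz iteration $y_0=t$, $y_{k+1}=(3y_k-y_k^3)/2$. It preserves signs and the interval $[-1,1]$. While $|y_k|\le1/2$, the modulus grows by a factor of at least $11/8$. Afterwards,
$$1-|y_{k+1}|=\tfrac12(1-|y_k|)^2(2+|y_k|)\le\tfrac34(1-|y_k|).$$
Treating $|t|\le\varepsilon'$ separately, we find that $t(1+y_k)/2$ is within $\varepsilon'$ of $\max(t,0)$ for some $k=O(\log(1/\varepsilon'))$.

Store two consecutive layers of the target, and apply this subroutine to each pre-activation divided by $2R$. Four scratch registers suffice. Take $\varepsilon'=\varepsilon/(8nR^2)$. With the stated $\eta$, each neuron and the output are evaluated from the preceding computed layer with error at most $4R\varepsilon'$. By induction over the layers, the accumulated error is at most $4(n+1)R^2\varepsilon'\le\varepsilon$. In particular, all arguments of the subroutine stay in $[-1,1]$.

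(ii) By Jackson's theorem, $f$ is within $\varepsilon/2$ of a polynomial of degree at most $k=O(\varepsilon^{-1/\beta})$ in each variable. Its coefficients in the tensor Chebyshev basis are at most $2^{d+1}$ in modulus. The identities $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$ evaluate each Chebyshev factor in $O(\log k)$ operations on bounded values, while storing one pair of consecutive polynomials. Add the $(k+1)^d$ terms one at a time. The total error amplification is polynomial in $k$. ∎

### A.2 Frames and the greedy rule

In Sections A.2–A.4, Assumptions 1 and 2 are in force and $\alpha\le K^{-7}$. Set
$$\xi=6\alpha K^3\le K^{-3},\qquad\nu=K^{-2}.$$
We write the hidden state as $x=c+Gs$. The *center* $c\in\mathcal Z$ and the invertible *frame* $G$ do not depend on the input. Only the *registers* $s$ do. Initially $c=0$ and $G=\tau I$.

When a block $F$ is kept, we update
$$c^+=c+\alpha F(c),\qquad G^+=(I+\alpha\nabla F(c))G,\qquad s^+=s+\alpha(G^+)^{-1}\mathcal N(Gs),\tag{2}$$
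where $\mathcal N(h)=F(c+h)-F(c)-\nabla F(c)h$. These identities are exact. We may also *relabel*, that is, replace $(G,s)$ by $(GT^{-1},Ts)$ for an invertible $T$. This leaves $x$ unchanged.

Let $Q(h)=\nabla^qF(c)[h,\dots,h]/q!$. If $|c|+|h|\le1/K$, Taylor's theorem gives
$$|\mathcal N(h)|\le K|h|^2,\qquad|\mathcal N(h)-Q(h)|\le K|h|^{q+1}.\tag{3}$$
In case (b) this uses $c=0$. Multilinearity gives
$$|Q(h)-Q(h')|\le K\max(|h|,|h'|)^{q-1}|h-h'|.\tag{4}$$

We compare $G$ with a *reference frame* $\Gamma$ by writing $G=(I+H)\Gamma$. The system is *at rest* if $\Gamma=\tau I$ and $|(c,H)|\le\xi$. In each window that we use, exactly one block is kept. The index $t$ counts windows within a phase, and there are two kinds of phase.

- A *leg* with generator $X\in\mathbb R^{D\times D}$ lasts $n_X=\lceil2|X|/(\alpha\nu)\rceil$ windows, with $\Gamma_t=\exp(tX/n_X)\Gamma_0$. Set $\Delta_t=(c_t,H_t,0)$.
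- A *hold* keeps $\Gamma$ fixed. Set $\Delta_t=\big(c_t,H_t,\alpha\sum_{i\le t}(\gamma_i-\nu)\big)$.

Here
$$\gamma_t=e_D^\top(I+H_t)^{-1}Q_t\big((I+H_{t-1})e_1\big),$$
where $Q_t$ belongs to the block kept in window $t$ and the center $c_{t-1}$. The *greedy rule* keeps the block that minimizes $\langle Y_l,\Delta_{t-1}\rangle$. It does not depend on the input.

**Lemma 8.** *In a leg or a hold, if $|\Delta_0|\le\xi$, then $|\Delta_t|\le\xi$ and $|\gamma_t|\le2K$ for all $t\ge1$.*

**Proof.** Suppose $|\Delta_{t-1}|\le\xi$, and write $\Delta_t=\Delta_{t-1}+\alpha(Y+r)$. Here $Y$ is the vector $Y_l$ of the kept block, with its last coordinate set to zero during a leg. We bound the three components of $r$.

The first is $F(c)-F(0)$, of norm at most $K\xi\le K^{-2}$.

For the second, put $E=\Gamma_{t-1}\Gamma_t^{-1}$, so that $|E-I|\le\alpha\nu$. Then
$$I+H_t=(I+\alpha\nabla F(c))(I+H_{t-1})E .$$
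This component therefore has norm at most
$$|\nabla F(c)-\nabla F(0)|+K\xi+2\nu\le K^{-3/2}+3K^{-2}.$$
In particular, $|H_t|\le\xi+2\alpha K\le2\xi$.

The third component appears only in a hold. In the definition of $\gamma_t$, replace $H_t$, $H_{t-1}$ and $c_{t-1}$ successively by zero. The changes are at most $3K\xi$, $2K\xi$ and $K\xi$, and the result is the last coordinate of $Y_l$. So this component is at most $6K\xi+\nu\le7K^{-2}$.

Since $K\ge100$, we obtain $|r|\le1/(2K)$. Assumption 2 gives $\langle Y,\Delta_{t-1}\rangle\le-|\Delta_{t-1}|/K$. Hence
$$|\Delta_t|^2\le|\Delta_{t-1}|^2-\frac\alpha K|\Delta_{t-1}|+4\alpha^2K^2 .$$
If $|\Delta_{t-1}|\ge4\alpha K^3$, the norm does not increase. Otherwise $|\Delta_t|\le4\alpha K^3+2\alpha K\le\xi$. The bound on $\gamma_t$ now follows from its definition. ∎

### A.3 Linear operations and the power operation

In the next three lemmas, $\rho\ge1$ bounds $|s|$ at the start, and $0<\theta\le1/2$.

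**Lemma 9.** *Consider a leg with $|\Delta_0|\le\xi$ and $|X|\le K/\theta$, whose reference frames have singular values in $[\tau\theta/2,2\tau/\theta]$. It changes $s$ by at most $\tau(K\rho/\theta)^6$, provided this number is at most $1$.*

**Proof.** By Lemma 8, the singular values of $G$ lie in $[\tau\theta/4,4\tau/\theta]$. While $|s|\le2\rho$, we have $|Gs|\le8\tau\rho/\theta$, so (3) applies. By (2), one block changes $s$ by at most $256\alpha K\tau\rho^2\theta^{-3}$. Since $n_X\alpha\le3K^3/\theta$, the changes sum to at most $\tau(K\rho/\theta)^6\le1$. By induction, $|s|\le2\rho$ throughout. ∎

**Lemma 10.** *Let the system be at rest, and let $T$ be singular with $\|T\|\le1/\theta$. Suppose that $\epsilon_1:=2\tau(2K\rho/\theta^2)^6\le1$. After at most $K^4\log(1/\theta)/\alpha$ windows, the system can be brought to rest with registers within $\theta\rho+\epsilon_1$ of $Ts$.*

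**Proof.** Raise to $\theta$ all singular values of $T$ that are smaller than $\theta$. Since $T$ is singular, we may choose the sign of one singular vector so that the resulting matrix $T'$ has positive determinant. Then $\|T'-T\|\le\theta$.

Relabel by $T'$, and reset the reference frame to the new frame $U\Sigma U'^\top$, written in its singular value decomposition. Its singular values lie in $[\tau\theta/2,2\tau/\theta]$, and the registers are bounded by $\rho/\theta$.

A leg with generator $-U\log(\Sigma/\tau)U^\top$ takes the reference frame to $\tau UU'^\top$. The matrix $UU'^\top$ is a rotation. A second leg, with a skew-symmetric generator of norm at most $\pi\sqrt D$, takes the reference frame to $\tau I$. Lemmas 8 and 9 apply to both legs, and the definition of $n_X$ gives the count. ∎

**Lemma 11.** *There is $C=C(q)$ such that the following holds. Let the system be at rest, with $\tau\le1/K$ and*
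$$\epsilon_2:=\tau^{1/3}\big(K\rho\log(1/\tau)\big)^C\le1 .$$
*After at most $K^C\log(1/\tau)/\alpha$ windows, it can be brought to rest with registers within $\epsilon_2$ of $s+\gamma s_1^qe_D$. The number $\gamma$ does not depend on the input, and $1\le\gamma\le K^C\log(1/\tau)$.*

**Proof.** Put
$$p_*=\tau^{-1/3},\qquad r_*=\tau^{q-1}p_*^q<1,\qquad X=\mathrm{diag}(\log p_*,0,\dots,0,\log r_*).$$
Run a leg with generator $X$, then a hold of
$$n_0=\big\lceil(4Kn_X\alpha+2)/(\alpha\nu)\big\rceil$$
windows, and then a leg with generator $-X$. By Lemma 8 the system ends at rest. Number the windows of the three phases consecutively. Throughout,
$$\Gamma_t=\tau\,\mathrm{diag}(p_t,1,\dots,1,r_t),\qquad1\le p_t\le p_*,\quad r_*\le r_t\le1 .$$
Since $|X|\le q\log(1/\tau)$, we have $\ell:=(2n_X+n_0)\alpha\le CK^5\log(1/\tau)$.

*The coefficient.* Let $\omega_t=\tau^{q-1}p_{t-1}^q/r_t$. It lies in $(0,1]$ and equals $1$ during the hold. Define $\gamma=\alpha\sum_t\omega_t\gamma_t$. By Lemma 8, the hold contributes at least $n_0\alpha\nu-\xi$, while the two legs contribute at most $4Kn_X\alpha$ in modulus. Hence $1\le\gamma\le2K\ell$.

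*The first $D-1$ registers.* Put $\bar\rho=8K\ell(\rho+1)^q$, and suppose that $|s|\le\bar\rho$ before window $t$. Then $h=Gs$ satisfies $|h|\le2\tau p_*\bar\rho$. For $C$ large, the hypothesis makes this at most $1/(2K)$, so (3) applies. The first $D-1$ rows of $\Gamma_t^{-1}$ form a matrix of norm at most $1/\tau$. By (2) and (3), these registers change by at most
$$\frac{2\alpha K}{\tau}(2\tau p_*\bar\rho)^2=8\alpha K\bar\rho^2\tau^{1/3}.\tag{5}$$

*The last register.* Let $h'=\tau p_{t-1}s_1(I+H_{t-1})e_1$, with $s_1$ the current value. Then $|h-h'|\le2\tau\bar\rho$ and $|h'|\le2\tau p_*\bar\rho$. If $\mathcal N(h)$ is replaced by $Q_t(h')$ in (2), the increment of the last register is exactly $\alpha\omega_t\gamma_ts_1^q$. By (3) and (4), the error of this replacement is at most
$$\frac{2\alpha K}{\tau r_*}\Big[(2\tau p_*\bar\rho)^{q-1}2\tau\bar\rho+(2\tau p_*\bar\rho)^{q+1}\Big]=2\alpha K(2\bar\rho)^q\big(\tau^{1/3}+2\bar\rho\,\tau^{2/3}\big).\tag{6}$$

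Sum (5) and (6) over at most $\ell/\alpha$ windows. By (5), replacing the current $s_1$ by its initial value costs a further amount of at most
$$2K\ell\cdot q\bar\rho^{\,q-1}\cdot8K\ell\bar\rho^2\tau^{1/3}.$$
For $C$ large, these errors total at most $\epsilon_2\le1$. The same bounds hold for partial sums. Thus $|s|\le\rho+2K\ell\rho^q+1\le\bar\rho$ at all times, which closes the induction. ∎

### A.4 The deterministic results

**Proof of Theorem 2.** Put $\Lambda=K\eta^{-1}\log(1/\tau)$ and $\theta=\Lambda^{-k}$, with $k=k(q)$ chosen below. For any fixed $k'$, the condition $\tau\le(\eta/K)^C$ gives $\tau^{1/3}\Lambda^{k'}\le\theta$ once $C$ is large. We may therefore assume $\epsilon_1,\epsilon_2\le\theta$ in each use of Lemmas 10 and 11 below.

Suppose the system is at rest with registers $s=(\hat s,s_D)$ and $|s|\le2/\eta$. To execute $\Phi(\hat s)=B\hat s+v\langle a,\hat s\rangle^q$, choose an orthogonal matrix $O$ with $|a|(O\hat s)_1=\langle a,\hat s\rangle$ for all $\hat s$. Then apply:

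1. Lemma 10, with $T(\hat s,s_D)=(O\hat s,0)$;
2. Lemma 11, which produces a coefficient $\gamma\ge1$;
3. Lemma 10, with $T(y,y_D)=\big(BO^\top y+v|a|^qy_D/\gamma,\ 0\big)$.

Both linear maps are singular, and their norms are at most $2\eta^{-q-1}$, which is at most $1/\theta$ for $k\ge q+2$. Without errors, the result is $(\Phi(\hat s),0)$.

All intermediate values and local Lipschitz constants are bounded by powers of $\Lambda$ whose exponents depend only on $q$. The total error is therefore at most $\theta\Lambda^{C'}$, with $C'$ independent of $k$. Choose $k$ so that this is at most $\eta/2$, and then choose $C$.

By induction, the first $D-1$ registers at the ends of successive steps form an $\eta$-run. In particular they remain bounded by $1/\eta$, as the next step requires. At the end, the first register holds a value $t(z)$ with $|t(z)-f(z)|\le\varepsilon$.

Apply Lemma 10 once more, with $T=e_1e_1^\top$, and delete all remaining blocks. Then
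$$\big|(x_L-c)/\tau-t(z)(I+H)e_1\big|\le(1+\xi)\eta/2 .\tag{7}$$
Set $\lambda_1=1/(1+H_{11})$ and $\lambda_0=-\lambda_1\langle c,e_1\rangle/\tau$. The resulting error is at most $\varepsilon+\eta\le2\varepsilon$. Moreover $|\lambda_1-1|\le2\xi$, and $c=0$ in case (b).

Since $\theta\ge\tau$, at most $K^CN\log(1/\tau)/\alpha$ windows are used. The computation updates only $c$, $G$, $\Gamma$ and the sums of the $\gamma_t$, which gives the stated cost. ∎

**Proof of Proposition 3.** Write $\tau_0=K^{-7}$ for the input scale, and let $\tau\le\tau_0/e$ be a working scale, chosen below. Regard $u=(z,1)$ as a variable in $\mathbb C^{d+1}$ with $|u|_\infty\le8$. Starting from $G=\Gamma=\tau_0I$, run a leg with generator $-\log(\tau_0/\tau)I$.

The reference frames are $\mu_tI$, where $\mu_t$ decays geometrically and $\alpha\sum_t\mu_t\le K^3\tau_0$. While $|s|\le9\sqrt K$, the complex version of (3) shows that window $t$ changes $s$ by at most $16\alpha K\mu_{t-1}\cdot81K$. These changes sum to at most $1296K^5\tau_0\le1/2$. So the system ends at rest at scale $\tau$, with registers
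$$s=(u,0)+E(u),$$
where $E$ is holomorphic, $E(0)=0$ and $|E|\le1/2$.

Let $E'$ consist of the first $d+1$ components of $E$. By Cauchy's estimate, $E'$ is a contraction in the sup norm on $\{|u|_\infty\le5\}$. Hence $y=u+E'(u)$ has a holomorphic inverse on $\{|y|_\infty\le4\}$, which is bounded by $5$ and vanishes at $0$. Actual inputs give $|y|_\infty\le3/2$. There, the Taylor polynomial of degree $k$ of the inverse has error at most $5\cdot2^{-k}$ in each component.

Take $k=O(\log(1/\eta))$. The Taylor polynomials have real coefficients bounded by $5$ and no constant term. Since $q=2$, products do not need a constant register. Evaluating one monomial at a time therefore recovers $(z,1,0,\dots,0)$ within $\eta$. This takes $O(k^{d+2})$ steps and $2d+4$ registers, and it tolerates errors $\eta'=\eta^{C(d)}$ per step.

Prepend these steps to the program. Run the proof of Theorem 2 with $\eta'$ in place of $\eta$ and with $\tau=(\eta'/K)^C$. The factor $\tau_0/\tau$ is absorbed into $\lambda_1$. ∎

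### A.5 The Gaussian results

**Proof of Proposition 4.** With probability at least $1-\delta/2$, all parameters are bounded by $C\sqrt{\log(2LDM/\delta)}$. For $K$ as stated, this gives Assumption 1 and $|Y_l|\le K$.

Fix a unit vector $e=(a,E,g)\in\mathcal E$, and let $E_i$ be the rows of $E$. For ungated blocks with biases, integrating over $V$ gives $\mathbb E\langle Y,e\rangle^2=\sum_i\mathbb E\varphi_i^2$, where
$$\varphi_i=a_i\sigma(b)+\sigma'(b)\langle E_i,w\rangle+\tfrac12\mathbb 1_{i=D}\,g\,\sigma''(b)w_1^2,$$
with $w\sim N(0,I/D)$ and $b\sim N(0,1)$. The functions $1$, $w_j$ and $w_1^2-1/D$ are orthogonal, so
$$\mathbb E\varphi_i^2=\mathbb E\Big(a_i\sigma+\mathbb 1_{i=D}\frac{g\sigma''}{2D}\Big)^2+\frac{|E_i|^2\,\mathbb E\sigma'^2}{D}+\mathbb 1_{i=D}\frac{g^2\,\mathbb E\sigma''^2}{2D^2}.$$
None of $\sigma,\sigma',\sigma''$ vanishes identically. The last two terms control $E$ and $g$. Twice the first term plus the last dominates $a_i^2\,\mathbb E\sigma^2$. Thus $\mathbb E\langle Y,e\rangle^2\ge cD^{-2}$.

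For gated blocks, $\varphi_i$ is replaced by $b'\varphi_i$ plus an orthogonal term that is linear in $w'$, so the same bound holds. Under Assumption 4,
$$\varphi_i=\sigma'(0)\langle E_i,w\rangle+\mathbb 1_{i=D}\,g\,\sigma^{(q)}(0)w_1^q/q! .$$
The functions $t$ and $t^q$ are linearly independent in Gaussian $L^2$, which gives the lower bound $cD^{-q}$.

In all cases $Y$ is symmetric and $\mathbb E|Y|^4\le(DM)^C$. The Paley–Zygmund inequality yields $\mathbb P(\langle Y,e\rangle\ge2/K)\ge1/K$.

Take a $K^{-2}$-net of the unit sphere of $\mathcal E$ with at most $(3K^2)^{3D^2}$ points. The probability that some window has no block with $\langle Y_l,e\rangle\ge2/K$, for some point $e$ of the net, is at most
$$L(3K^2)^{3D^2}\exp(-m/K)\le\delta/2 .$$
Since $|Y_l|\le K$, passing from the net to the sphere loses at most $1/K$. ∎

The next proof uses Lueker's theorem (1998), in the form stated by da Cunha et al. (2023). *If $U_1,\dots,U_k$ are independent and uniform on $[-1,1]$, $\epsilon\in(0,1/3)$ and $k\ge C\log(1/\epsilon)$, then with probability at least $1-\epsilon$ every point of $[-1,1]$ is within $\epsilon$ of a subset sum.* Its use for pruning is due to Pensia et al. (2020).

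**Proof of Theorem 5.** Here $c=0$ throughout. Put
$$k=\big\lceil C_0\big(K^5+\log(1/(\eta\delta))\big)\big\rceil,\qquad\theta=(\eta\delta/K)^{C_1},$$
where $C_0$, $C_1$ and the constant $C$ of the theorem are chosen large, in this order. We work on the event of Proposition 4.

In the first half of the windows, run the construction of Theorem 2 with $\theta$ in place of $\eta$. By (7), $x/\tau$ is then within $\theta$ of $t(z)y_0$, where $|t(z)-f(z)|\le\varepsilon$ and $|y_0-e_1|\le\xi$. It remains to correct one multiplicative gain.

*Making the gains multiply.* In the second half, run $k+1$ legs. Between consecutive legs reserve one window, whose first block we call *free* and whose other blocks we delete. Before leg $j$, relabel so that $G=\Gamma=\tau I$. Its generator is $\log\mathrm{diag}(g_j,\theta,\dots,\theta)$.

The product of the Jacobians in leg $j$ is $(I+H_j)\,\mathrm{diag}(g_j,\theta,\dots,\theta)$ with $|H_j|\le\xi$. It is within $2\theta$ of the rank-one matrix $y_je_1^\top$, where $y_j=g_j(I+H_j)e_1$. Set
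$$\pi_j=\prod_{i=1}^j(y_i)_1,\qquad\pi_0=1,\qquad g_j=1/\pi_{j-1}.$$
Then $\pi_j=1+(H_j)_{11}$. The legs depend neither on the target nor on the free blocks.

Let $X_j$ be the Jacobian at $0$ of free block $j$, and keep the free blocks indexed by a set $J$. Replace the initial state by $t(z)y_0$, each leg by $y_je_1^\top$, and each kept free layer by $I+\alpha X_j$. The output becomes
$$t(z)\,(y_0)_1\,\pi_{k+1}\prod_{j\in J}(1+\alpha\zeta_j),\qquad\zeta_j=\frac{e_1^\top X_jy_j}{(y_j)_1}.\tag{8}$$

Each replacement matrix has norm at most $1+3\xi$. Since $\alpha\le K^{-C}$, every product of consecutive ones has norm at most $3/(\eta\delta)$. Put $\rho=10/(\eta\delta)$. On $\{|x/\tau|\le\rho\}$, each replacement changes $x/\tau$ by at most $3\theta\rho$, by Lemma 9 and (3). By induction, the true states stay in this ball, and the true output differs from (8) by at most
$$\frac3{\eta\delta}\big(\theta+3(2k+1)\theta\rho\big)\le\eta/2 .$$

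*Choosing $J$.* Condition on the windows used by the legs, and suppose that they satisfy Assumptions 1 and 2. This condition does not involve the free blocks. The $\zeta_j$ are then independent, and
$$\zeta_j\overset{d}{=}\kappa_jZ\chi_M/\sqrt M,\qquad\kappa_j\in[\kappa,2\kappa],\quad\kappa=|\sigma'(0)|/\sqrt D,$$
where $Z$ is standard Gaussian and $\chi_M$ is an independent chi variable with $M$ degrees of freedom.

The density of $Z\chi_M/\sqrt M$ on $[-2,2]$ is bounded below by an absolute constant. So $\log(1+\alpha\zeta_j)$ has density at least $c/u$ on $[-u,u]$, where $u=\alpha\kappa$. Each of these variables can therefore be coupled, independently and with a fixed positive probability, to a uniform variable on $[-u,u]$.

Split the indices into two halves. Note that $\xi/u\le K^5$ when the exponent defining $K$ is large enough. By Chernoff's bound and Lueker's theorem, both of the following hold with probability at least $1-\delta$:

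- The first half contains at least $6\xi/u$ values in each of $[u/2,u]$ and $[-u,-u/2]$.
- The subset sums of the second half come within $\eta/100$ of every point of $[-u,u]$.

Adding values from the first half brings us within $u$ of any point of $[-3\xi,3\xi]$, and the second half corrects the remainder. This event does not depend on the target.

Finally, $-\log((y_0)_1\pi_{k+1})\in[-3\xi,3\xi]$. So some $J$ makes (8) differ from $t(z)$ by at most $\eta/2$. The total error is at most $\varepsilon+\eta\le2\varepsilon$, and the total failure probability is at most $2\delta$. ∎

**Proof of Corollaries 6 and 7.** For the upper bounds, insert Proposition 1 into Theorem 5 under Assumption 4, or into Theorem 2 and Proposition 4 under Assumption 3. In Corollary 7, take $\alpha=K^{-C}$ and note that $K$ is polylogarithmic in $L$.

For the lower bound, $\mathcal H^\beta$ contains $\exp(c\varepsilon^{-d/\beta})$ functions at pairwise distance greater than $4\varepsilon$ (Kolmogorov and Tikhomirov, 1959). Their approximants have norm at most $2$ and are more than $2\varepsilon$ apart. Those that use a given mask lie in a space of dimension at most two, so there are at most $(1+2/\varepsilon)^2$ of them. Hence $2^L(1+2/\varepsilon)^2\ge\exp(c\varepsilon^{-d/\beta})$. ∎
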